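# SECOND-ORDER STATIONARITY RAISES THE WORST-CASE SUM RATE IN BOUND CONSTRAINED POWER ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Perturbed projected gradient descent (PP-GD) returns approximate second-order stationary (SS2) points of bound constrained problems, and sum-rate power allocation is one of its intended applications. We determine how much rate the second-order condition guarantees there. Consider $K$ links with i.i.d. Rayleigh fading and a signal-to-noise ratio $\rho\ge1$ that is at most polylogarithmic in $K$. Let $\kappa=\log K/\log\log K$. With high probability, the worst SS2 point has sum rate of order $\max\{1,\sqrt\kappa\,\rho^{-2/5}\}$. When $\rho\gg\kappa^{5/4}$, this rate converges to exactly two nats. Allowing a single negative eigenvalue in the reduced Hessian changes the answer: for $\rho\le\kappa^2$, the worst rate then has order $\sqrt\kappa\,\rho^{-1/2}$, which can tend to zero. The exponent $2/5$ comes from the volume of the set of correlation matrices.

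***Index Terms*—** Second-order stationary (SS2) points, strict saddle points, power allocation, optimization landscape

## 1. INTRODUCTION

We study the power allocation problem

$$\underset{p\in[0,\rho]^K}{\text{maximize}}\quad R(p)=\sum_{k=1}^K\log\Big(1+\frac{g_{kk}p_k}{1+\sum_{j\ne k}g_{jk}p_j}\Big),\tag{1}$$

where $g_{jk}$ is the power gain from transmitter $j$ to receiver $k$ and logarithms are natural. Under Rayleigh fading, the gains are independent exponential variables of mean one.

A feasible $p$ is *first-order stationary* (SS1) if $\partial_jR\le0$ whenever $p_j<\rho$, and $\partial_jR\ge0$ whenever $p_j>0$. User $j$ is *free* if $0<p_j<\rho$. The *reduced Hessian* is the submatrix of $-\nabla^2R$ on the free users. An SS1 point is *SS2* if this matrix is positive semidefinite, and is a *strict saddle* otherwise.

### 1.1. Motivation

These are the conditions of Lu, Zhao, Huang and Hong [1], with zero tolerances. Their case for escaping saddles rests on problems, such as phase retrieval, whose second-order points are known to be good. They name (1) as an application of PP-GD, but give no such result for it. Does an SS2 point of (1) come with a better rate guarantee than an SS1 point, and by how much?

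### 1.2. State of the art

Work after [1] has concentrated on the cost of finding constrained second-order points [2, 3, 4]. Problem (1) is NP-hard [5], and the standard WMMSE method has a first-order guarantee [6]. The loss of local methods against the global optimum has been measured numerically [7].

On-off allocations are optimal for two users and under a low-SINR approximation [8], but can be far from optimal in general [9]. The closest work on our model is by Ebrahimi, Maddah-Ali and Khandani [10], who show that the best on-off allocation has rate asymptotic to $\log K$. Random graph arguments are used to select weakly interfering links in [11]. These papers do not bound the rate of second-order points.

In spherical spin glasses, critical points of different indices are known to appear at different energy thresholds [12]. We find a separation of this kind for (1). We use the interference prices of [13] and an elementary bound on the volume of correlation matrices, whose exact value is known [14].

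### 1.3. Contributions of this work

Write $\ell=\log K$ and $\kappa=\ell/\log\ell$. Throughout, $1\le\rho\le\ell^A$ for an arbitrary fixed $A$. Let $R_2$ be the smallest sum rate of an SS2 point. The following hold with probability tending to one (w.h.p.) as $K\to\infty$.

1. We determine $R_2$ up to constant factors: $R_2\asymp\max\{1,\sqrt\kappa\,\rho^{-2/5}\}$.
2. We prove $R_2\ge2$, and $R_2=2+o(1)$ when $\rho/\kappa^{5/4}\to\infty$.
3. For $\rho\le\kappa^2$, there is a strict saddle with exactly one negative eigenvalue whose rate is of order $\sqrt{\kappa/\rho}$, the smallest possible. Escaping saddles therefore improves the worst case by a factor of order $\rho^{1/10}$ for $\rho\le\kappa^{5/4}$, and by more beyond that.

## 2. THE SECOND-ORDER CONDITION

This section is deterministic. It shows that every SS2 point gives rise to a correlation matrix whose entries cannot be too small on average.

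### 2.1. Notation

Let $a_k=g_{kk}>0$, and let $G$ be the matrix $(g_{jk})$ with its diagonal set to zero. Define

$$I=\mathbf 1+G^Tp,\quad d_k=I_k+a_kp_k,\quad q_k=\frac{a_kp_k}{d_k},\quad \pi_k=\frac{q_k}{I_k},\quad b=G\pi .$$

Thus $\pi_k$ is the price of interference at receiver $k$. Let $W$ have entries $w_{kj}=G_{jk}p_j/I_k$. Since $R=\sum_k\log(d_k/I_k)=-\sum_k\log(1-q_k)$,

$$\partial_jR=\frac{a_j}{d_j}-b_j,\qquad p_j\partial_jR=q_j-\sum_kq_kw_{kj},\tag{2}$$

$$\|\pi\|_1+p^TG\pi=\sum_kq_k\le\sum_k\frac{2q_k}{2-q_k}\le R.\tag{3}$$

The second derivative of $-R$ in the direction $(p_jv_j)_j$ is

$$\mathcal H(v)=\sum_k\Big[q_k^2v_k^2+2q_k(1-q_k)v_k(Wv)_k-q_k(2-q_k)(Wv)_k^2\Big].\tag{4}$$

At an SS1 point, each free user satisfies $b_jd_j=a_j$ and $b_jp_j=q_j$.

Given positive numbers $(b_j,d_j)_{j\in F}$, let $N_F(b,d)$ be the symmetric matrix indexed by $F$ with unit diagonal and off-diagonal entries

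$$N_{jk}=\frac{g_{jk}}{b_jd_k}+\frac{g_{kj}}{b_kd_j}.$$

We write $\log_+=\max(\log,0)$. Positive constants $c,C$ depend only on $A$ and may change between occurrences. We always take $K$ large.

### 2.2. Two consequences of SS2

**Lemma 1.** *At an SS2 point, every nonempty set $F$ of free users satisfies*

$$N_F(b,d)\succeq\frac2R\mathbf 1\mathbf 1^T.$$

*In particular, an SS2 point with a free user has $R\ge2$.*

*Proof.* Let $v$ be supported on $F$ and put $z_j=q_jv_j$. The first two terms of (4) sum to $z^TN_Fz$. By (2), $\sum_jz_j=\sum_kq_k(Wv)_k$. Cauchy–Schwarz, (3) and $\mathcal H(v)\ge0$ give

$$\Big(\sum_jz_j\Big)^2\le\sum_k\frac{q_k}{2-q_k}\cdot\sum_kq_k(2-q_k)(Wv)_k^2\le\frac R2\,z^TN_Fz .$$

Comparing diagonal entries gives $R\ge2$. ∎

**Lemma 2.** *Suppose all $a_j\le3\ell$. At an SS2 point, every set $F$ of free users satisfies*

$$\sum_{\{j,k\}\subset F}\log_+\frac{\min(b_jd_k,b_kd_j)}R\le\frac12\mathbf 1_F^TG\mathbf 1_F+C|F|^2+CR|F|\log^3\ell .$$

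*Proof.* Let $F_{is}$ contain the users of $F$ with $\lceil\log(a_j/R)\rceil=i$ and $\lfloor\log d_j\rfloor=s$. Let $n_{is}$ count the $k\in F$ with $|\lfloor\log d_k\rfloor-s|\le i$.

Charge each pair to its member $j$ with the larger $a_j$. If $j\in F_{is}$, then

$$\min(b_jd_k,b_kd_j)\le R\,e^{\,i-|\log d_j-\log d_k|}.$$

The sum is therefore at most $\sum_{i\ge1,s}i|F_{is}|n_{is}$. Only $i\le C\log\ell$ occur, and

$$\sum_sn_{is}\le(2i+1)|F|,\qquad \sum_sn_{is}^2\le(2i+1)|F|^2.$$

So the classes with $|F_{is}|<R$ contribute at most $CR|F|\log^3\ell$.

Inside a class, $b_jd_k\ge Re^{i-2}$. If $|F_{is}|\ge R$, testing Lemma 1 on the indicator of the class gives $e^i|F_{is}|^2\le15\,\mathbf 1_{F_{is}}^TG\mathbf 1_{F_{is}}$. To finish, sum the inequality

$$i|F_{is}|n_{is}\le e^i|F_{is}|^2/30+8i^2e^{-i}n_{is}^2$$

over these classes. ∎

## 3. LANDSCAPE ANALYSIS

At a stationary point, no silent user benefits from switching on. For this to happen at a low rate, many cross gains among the transmitting users must be unusually small. At an SS2 point the gains must also produce a correlation matrix, which is a second rare event. Two lemmas quantify these requirements and lead to the main theorem.

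We work on the event that all gains are at most $3\ell$ and all $a_j\ge K^{-2}$, which holds w.h.p. Put $P=\|p\|_1$.

**Lemma 3.** *W.h.p., every SS1 point with $R\le\ell$ has at most $\ell^C$ nonzero powers and satisfies*

$$\mathbb E_\xi\exp\Big[-\Big(1+\sum_jp_j\xi_j\Big)\sum_k\pi_k\xi'_k\Big]\le\frac{\ell^C}K,\tag{5}$$

*where $\xi_j,\xi_k'$ are fresh independent exponential variables of mean one.*

*Proof.* We first record two uniform estimates.

*(a) Spread vectors.* Let $h=\lceil\ell^4\rceil$ and $\eta=C\ell^{-3/2}$. By Bernstein's inequality and a union bound, w.h.p. $|\mathbf 1_S^TG\mathbf 1_T-h^2|\le\eta h^2$ for all sets $S,T$ of size $h$.

Call $u\ge0$ *spread* if $\|u\|_1\ge h\|u\|_\infty$. Such a vector is a nonnegative combination of indicators of $h$-sets. Hence all but $2h$ entries of $Gu$ are within $\eta\|u\|_1$ of $\|u\|_1$. The same holds for $G^Tu$.

*(b) Counting users.* For a set $M$ with $|M|\le K/2$ and for $i\notin M$, consider

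$$\Psi_i=\Big(\alpha_0+\sum_{k\in M}\alpha_kg_{ki}\Big)\Big(\alpha_0'+\sum_{k\in M}\alpha_k'g_{ik}\Big)$$

with nonnegative coefficients. Let $\phi=\mathbb Ee^{-\Psi_i}$, computed with the coefficients held fixed. The event $a_i\ge\Psi_i+t$ has probability at most $e^{-t}\phi$, with equality for $t\ge0$. It is a halfspace in $(|M|+1)^2$ features, and these feature vectors are i.i.d. over $i\notin M$.

We use the relative Vapnik–Chervonenkis inequality [15, Theorem 5.1]. For at most $K$ samples and a class of VC dimension $D$, it implies the following with probability $1-\gamma$. For every event in the class, its count and its expected count are each at most twice the other plus $C(D\log K+\log(1/\gamma))$.

Take $\gamma=K^{-2|M|-2}$ and sum over $M$. W.h.p., for all $M$ and all coefficients,

$$\begin{aligned}\#\{i\notin M:a_i\ge\Psi_i-1\}&\le CK\phi+C(|M|+1)^2\ell,\\ K\phi&\le C\,\#\{i\notin M:a_i\ge\Psi_i+2\}+C(|M|+1)^2\ell.\end{aligned}\tag{6}$$

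*Few users are strong.* Call $j$ *strong* if $a_j\ge I_jb_j+1$. At most $6\ell^2$ users have $q_j\ge1/(6\ell)$. Every other strong user has $\partial_jR\ge1/(2I_j)$, and hence $p_j=\rho$. If $P<h\rho$, there are fewer than $h$ of these.

Otherwise $p$ is spread, so $P/2\le I_k\le2P$ outside a set $Z$ of size at most $2h$. By (2) and (3),

$$\sum_{j\notin Z}p_j\partial_jR\le\sum_{k\notin Z}\pi_k\Big(1+\sum_{j\in Z}g_{jk}p_j\Big)\le\frac{2\ell}P(1+6h\ell\rho).$$

All terms on the left are nonnegative, and each remaining strong user outside $Z$ contributes at least $\rho/(4P)$. Thus at most $\ell^C$ users are strong.

*Few users transmit.* Split each $v\in\{p,\pi\}$ as $\min(v,s)+(v-s)_+$, where $s$ is its $h$th largest entry. The first part is spread. The two second parts are supported on a common set $M$ of size at most $2h$. By (a), there are coefficients for which $|I_ib_i-\Psi_i|\le3\eta\Psi_i$ for all but $6h$ users.

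For these users, since $\eta\ell\to0$, the condition $p_i>0$ implies $a_i\ge\Psi_i-1$. Likewise, $a_i\ge\Psi_i+2$ implies that $i$ is strong. Now (6) bounds the support of $p$ by $\ell^C$.

Finally, apply (6) with $M=\operatorname{supp}p$ and $\Psi_i=I_ib_i$. Every $i\notin M$ has $a_i\le\Psi_i$, which gives (5). ∎

**Lemma 4.** *Fix a constant $C_0$, on which $C$ may depend. W.h.p., the following holds for all choices of:*

- *vectors $x,y$ with supports $S,T$, whose nonzero entries are powers of $e$ in $[1,\ell^{C_0}]$;*
- *a set $F\subset T$ with $|F|\le\ell^{C_0}$;*
- *numbers $b_j,d_j\in[K^{-3},K]$, $j\in F$, with $N_F(b,d)\succeq0$.*

*We have*

$$x^TGy\ge\sum_{j\in S,\,k\in T}\log(x_jy_k)-|S\cup T|(\ell+C\log\ell)+\Delta,\tag{7}$$

*where $\Delta=0$ if $F$ is empty, and otherwise*

$$\Delta=\frac{|F|^2}4\log|F|-C|F|^2+\frac12\mathbf 1_F^TG\mathbf 1_F-\sum_{\{j,k\}\subset F}\log D_{jk},$$

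$$D_{jk}=\min(b_jd_k,b_kd_j)+b_jx_jd_ky_k+b_kx_kd_jy_j .$$

*Proof.* Round $b$ and $d$ down to powers of $1+\ell^{-C_0-1}$. This does not increase $D_{jk}$. The entries of $N_F$ lie in $[0,1]$, so the rounded matrix $N'$ satisfies $N'+\mathrm{Id}\succeq0$. The rounded data consist of $S\cup T$ and one of at most $\ell^{C'}$ labels for each of its members.

Fix such data and let $\Xi=\exp(-x^TGy+\frac12\mathbf 1_F^TG\mathbf 1_F)$. Then

$$\mathbb E\,\Xi\le2^{|F|^2}\prod_{j\in S,\,k\in T,\,j\ne k}(x_jy_k)^{-1}.$$

Under the measure tilted by $\Xi$, the cross gains are independent exponentials with rates at most $1+x_jy_k$. The entries of $N'$ above the diagonal are therefore independent, with densities bounded by

$$\min\{b_jd_k(1+x_jy_k),\ b_kd_j(1+x_ky_j)\}\le D_{jk}.$$

Next consider positive semidefinite matrices with all diagonal entries equal to $2$. Given the leading $i\times i$ block, the first $i$ entries of the next column lie in an ellipsoid. By Hadamard's inequality its volume is at most $(C/i)^{i/2}$. The set of such matrices thus has volume at most $\exp(-\frac14|F|^2\log|F|+C|F|^2)$, and

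$$\mathbb E\big[\Xi\,\mathbf 1_{\{N'+\mathrm{Id}\succeq0\}}\big]\le\mathbb E\,\Xi\cdot e^{-\frac14|F|^2\log|F|+C|F|^2}\prod_{\{j,k\}\subset F}D_{jk}.$$

Apply Markov's inequality with failure probability $(K\ell^{C'+1})^{-|S\cup T|}$. Over all nonempty data these probabilities sum to at most $(1+1/(K\ell))^K-1\to0$. Taking logarithms gives (7), since the omitted terms $j=k$ total at most $C|S\cup T|\log\ell$. ∎

**Theorem 1.** *(Guaranteed rate) W.h.p., every SS2 point of (1) satisfies*

$$R\ge\max\{2,\ c\sqrt\kappa\,\rho^{-2/5}\},$$

*and every SS1 point satisfies $R\ge c\sqrt{\kappa/\rho}$.*

*Proof.* Fix a channel satisfying the preceding lemmas, and an SS1 point $p$. Note that $p\ne0$. We may assume $R\le\sqrt\kappa$.

*Step 1: balancing powers and prices.* For $\lambda>0$, set $m=\sum_j\min(\lambda p_j,1)$ and $\mu=m/\lambda$. The difference $\sum_k\min(\mu\pi_k,1)-m$ is positive for small $\lambda$ and negative for large $\lambda$. So we can choose $\lambda$ with

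$$m=\lambda\mu=\sum_j\min(\lambda p_j,1)=\sum_k\min(\mu\pi_k,1).$$

Then $\lambda\le\|\pi\|_1\le R$ and $\mu\le P\le\ell^C$. Put

$$X=\sum_j\log_+(\lambda p_j),\qquad Y=\sum_k\log_+(\mu\pi_k).$$

The event $\sum_j\lambda p_j\xi_j\le2m$ has probability at least $\frac12e^{-X-m}$. To see this, require $\lambda p_j\xi_j\le1$ whenever $\lambda p_j\ge1$, and apply Markov's inequality to the other terms. The analogous bound holds for $\sum_k\mu\pi_k\xi_k'\le2m$.

On both events, the product in the exponent of (5) is at most $2\lambda+4m$. Hence

$$X+Y+6m+2R\ge\ell-C\log\ell.$$

Since $X+Y\le Cm\log\ell$, we obtain

$$m\ge c\kappa,\qquad X+Y\ge\ell-7m.\tag{8}$$

Let $\beta=\min(1,\lambda\rho)$. We have $X\le m\log_+(\lambda\rho)$, and Jensen's inequality gives $Y\le m\log(1+\|\pi\|_1/\lambda)\le m\log(2R/\lambda)$. Thus $X+Y\le m\log(2\rho R/\beta)$. By (8),

$$\beta\ell/m\le C+\beta\log_+(\rho R).\tag{9}$$

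*Step 2: rounding.* Put $m_1=m/\beta$. Round $\lambda p/\beta$ and $\mu\pi$ to vectors $x$ and $\hat y$ as follows. Entries that are at least one are rounded down to a power of $e$. Smaller entries are replaced by independent Bernoulli variables with the same means.

Let $t$ be the power of $e$ in $[m/R,em/R)$, so that $1\le t\le e\mu$, and put $y=t\hat y$. Let $S,T$ be the supports of $x,y$. Expectations below refer only to this rounding.

If $\beta<1$, then $\lambda p/\beta=p/\rho\le\mathbf 1$ and $X=0$. So in all cases $\mathbb E|S|=m_1$, $\mathbb E|T|=m$ and $mX=m_1X$. By (3) and (8),

$$\mathbb E\,x^TGy\le tm_1R\le em_1m,$$

$$\begin{aligned}\mathbb E\sum_{S\times T}\log(x_jy_k)&\ge m_1m\log t+m(X-m_1)+m_1(Y-m)\\&\ge m_1m(\log t-9)+m_1\ell .\end{aligned}$$

Define $\psi\in[0,1]$ by $\psi m=\sum_{k\text{ free}}\min(\mu\pi_k,1)$. Users at full power always belong to $S$, so $\mathbb E|S\cup T|\le m_1+\psi m$.

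Average (7), divide by $m_1m$, and use (9). For any admissible choice of $F$, which may depend on the rounding,

$$\log\frac mR\le C+\beta\psi\log_+(\rho R)-\frac{\mathbb E\Delta}{m_1m}.\tag{10}$$

First take $F=\emptyset$. Since $m/R\ge c\sqrt\kappa\to\infty$, (10) forces $\psi>0$, $\rho R>1$ and

$$m/R\le C\rho R.\tag{11}$$

This proves the claim for SS1 points. As $\psi>0$, there is a free user, so Lemma 1 gives $R\ge2$ if $p$ is SS2.

*Step 3: the gain from curvature.* Let $p$ be SS2 and put $\theta=\log(\sqrt m/R)$. We may assume $\theta>0$, since otherwise (8) finishes the proof.

Let $F$ consist of the free users in $T$ with $q_k\le1/2$. Lemmas 1 and 3 show that this choice is admissible in Lemma 4. At most $2R$ users have $q_k>1/2$, so

$$\psi^2m^2-4Rm\le\mathbb E|F|^2\le2m^2 .$$

The inequality $\log(u+v)\le\log_+u+v$ gives

$$\log D_{jk}\le\log R+\log_+\frac{\min(b_jd_k,b_kd_j)}R+\frac{b_jx_jd_ky_k+b_kx_kd_jy_j}R.$$

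Sum this over the pairs in $F$. Lemma 2 bounds the middle terms, and its $\frac12\mathbf 1_F^TG\mathbf 1_F$ cancels the one in $\Delta$. For the last terms, every user eligible for $F$ has $b_jp_j=q_j$ and $d_j\pi_j\le2q_j$. Their expected sum is therefore at most $(t/R)\,m_1\cdot2R^2\le2em_1m$.

Using $|F|^2\log|F|\ge|F|^2\log m-m^2$ and $2\le R\le\sqrt m$, we conclude that

$$\mathbb E\Delta\ge\tfrac12\psi^2m^2\theta-Cm_1m .$$

Substituting in (10),

$$\log\frac mR\le C+\beta\Big[\psi\log(\rho R)-\frac{\psi^2}2\theta\Big].$$

By (11), $\log(\rho R)\ge\theta$. The bracket is thus nonnegative and increasing in $\psi\in[0,1]$, so we may replace $\beta$ and $\psi$ by one. This gives $R^{5/2}\ge c\,m^{5/4}/\rho$, and (8) completes the proof. ∎

**Remark 1.** For a fixed channel, limit points of $(\epsilon_G,\epsilon_H)$-SS2 points in the sense of [1] are SS2 as the tolerances tend to zero. Indeed, a user that is free in the limit is eventually free. By compactness, Theorem 1 applies to such points, up to any prescribed additive error, once the tolerances are small enough.

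## 4. MATCHING EXAMPLES

We now show that a random network contains points that attain these bounds.

**Theorem 2.** *(Tightness) For every $\varepsilon>0$ there is $C_\varepsilon$ such that, w.h.p.:*

1. *Problem (1) has a strict local maximizer with $R\le2+\varepsilon+C_\varepsilon\sqrt\kappa\,\rho^{-2/5}$.*
2. *If $\rho\le\kappa^2$, it has an SS1 point with $R\le C\sqrt{\kappa/\rho}$ whose reduced Hessian is nonsingular and has exactly one negative eigenvalue.*

*Both points satisfy strict complementarity.*

The rest of this section is the proof. We design a small subnetwork with the required stationary point, and then find a copy of it among the $K$ users.

**Parameters.** Fix a small $\delta>0$. Constants in $O(\cdot)$ are absolute, and $K$ is large in terms of all fixed constants. The two cases use the following values.

| | $\omega$ | $\nu$ | $q$ |
|---|---|---|---|
| Case 1 | $\rho^{-2/5}$ | $1$ | $(1+\sqrt\delta)/m+C_2\,\omega/\sqrt m$ |
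| Case 2 | $1$ | $\delta/\sqrt\rho$ | $C_2/\sqrt{\rho m}$ |

Here $C_2=9e^{C_1+2}$, and $C_1=C_1(A,\delta)$ is fixed below. Let $\Lambda=\frac12\log(\rho m)+\frac14\log(1/\omega)$, and choose an integer $m$ with

$$\Lambda+C_1\le\ell/m\le\Lambda+C_1+1.\tag{12}$$

This is possible because $\ell/m-\Lambda$ decreases through this range in steps $o(1)$ as $m$ runs from $\ell/\log^2\ell$ to $\ell$. We have $m\asymp\kappa$, with constants depending only on $A$. In both cases $\rho qm\ge C_2e^\Lambda$.

**The subnetwork.** It has three groups:

- a set $J$ of $m$ *jammers* at power $\rho$;
- a set $V$ of $m$ *victims* at power $\nu/m$;
- a set $B$ of $n=\lceil qm\log m\rceil$ *bridges* at power $\rho$.

The jammers and the victims' prices keep outside users silent. The bridges make the point stationary. We impose the following conditions on cross gains.

(i) $g_{jk}\le\delta/(\rho m)$ for $j\in J$, $k\in V$.

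(ii) $g_{jk}\le1/2$ for $j\in J\cup V$, $k\in J$.

(iii) For distinct $j,k\in V$, both $g_{jk}$ and $g_{kj}$ lie in $[1-\delta,1+\delta]$, and $|g_{jk}+g_{kj}-2|\le\delta\omega$.

The direct gains and the gains involving a bridge are called *tuned*. They have target values that depend on the gains in (i)–(iii). For now, suppose they equal these targets.

From $J\cup B$ to $B$, the target is zero. From $B$ to $J$ it is $m/n$, so $\rho m\le I_k\le2\rho m$ on $J$. From $B$ to a victim $k$, it is the common value that makes $I_k=(1+\delta)(1+\nu)$. This adds between $0$ and $4\delta$ to the interference at $k$.

For $j\in V$, define $\zeta_j>0$ by

$$(1+\sqrt\delta)\zeta_j=1-\sum_{k\in V}w_{kj}-3\delta\sum_{k\in J}w_{kj},\tag{13}$$

and let $\bar\zeta$ be the mean of these numbers. The target from $j$ to each bridge $k$ is $\zeta_j/(\nu(1-\bar\zeta))\le1/(\nu\sqrt\delta)$, which makes $w_{kj}=\zeta_j/m$.

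Finally, choose the direct gains $a_k=q_kI_k/((1-q_k)p_k)\le m$ so that

$$q_k=q\ \text{ on }V,\qquad q_k=3\delta q\ \text{ on }J,\qquad q_k=(1+\sqrt\delta)qm/n\ \text{ on }B.$$

By (2) and (13), $\partial_jR=0$ on $V$. On $J$ and on $B$, respectively,

$$p_j\partial_jR\ge(3-\tfrac32-1)\delta q>0,\qquad p_j\partial_jR\ge(1+\sqrt\delta-7\delta)\frac{qm}n>0.$$

So the point is SS1 for the subnetwork, with free set $V$. All $q_k$ tend to zero, and hence

$$R=(1+o(1))(2+\sqrt\delta+3\delta)\,qm.\tag{14}$$

**Curvature.** Conditionally on (iii), the gains within $V$ have a common mean $\bar g=1+O(\delta)$. Put $\Omega=\nu\bar g/((1+\delta)(1+\nu))$ and write

$$W_{VV}=\frac\Omega m(\mathbf 1\mathbf 1^T-\mathrm{Id})+E.$$

An $m\times m$ matrix with independent centered entries bounded by $s$ has norm $O(s\sqrt m)$ w.h.p. [16, Theorem 4.4.5]. Applying this to the triangular parts of $E\pm E^T$ gives, with conditional probability $1-o(1)$,

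$$\|E\|=O(\delta\nu/\sqrt m),\qquad\|E+E^T\|=O(\delta\nu\omega/\sqrt m).\tag{15}$$

Also $\|W_{JV}\|\le\nu/m$. By (13) and (15), $\|(1+\sqrt\delta)\zeta-(1-\Omega)\mathbf 1\|=O(\delta)$.

For $v\in\mathbb R^V$, let $u=|\mathbf 1^Tv|/\sqrt m$. Separating the bridges' terms in (4),

$$\frac{\mathcal H(v)}{2q}=\mathcal H_0(v)-\frac\tau m(\zeta^Tv)^2,\qquad\tau=(1-o(1))(1+\sqrt\delta).$$

The bounds above, with $2u\|v\|/\sqrt m\le u^2+\|v\|^2/m$, give

$$\mathcal H_0(v)\ge\Big(\frac q2-\frac{\Omega+O(\delta\nu)}m-\frac{O(\delta\nu\omega)}{\sqrt m}\Big)\|v\|^2+\big(\Omega-\Omega^2-O(\delta\nu)\big)u^2.\tag{16}$$

**Case 1: A local maximizer.** Here $\Omega=\frac12+O(\delta)$, and

$$\frac\tau m(\zeta^Tv)^2\le\Big(\frac1{4(1+\sqrt\delta)}+O(\delta)\Big)u^2+\frac{O(\delta)}m\|v\|^2.$$

Subtract this from (16). For small $\delta$, the coefficient of $u^2$ is positive and that of $\|v\|^2$ is at least $\sqrt\delta/(4m)$. So the reduced Hessian is positive definite. By (14),

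$$R\le2+O(\sqrt\delta)+3C_2\sqrt m\,\rho^{-2/5}.$$

**Case 2: A saddle with one negative eigenvalue.** Here $\Omega=\nu(1+O(\delta))$ and $\nu/\sqrt m\le\delta q$. Hence (16) gives $\mathcal H_0(v)\ge q\|v\|^2/4$.

On the other hand, $\mathcal H_0(\mathbf 1)=O(\delta m)$, while $\tau(\zeta^T\mathbf 1)^2/m\ge m/2$. So $\mathcal H$ has an eigenvalue below $-q/2$. By interlacing, all the others are at least $q^2/2$. By (14), $R\le3C_2\sqrt{m/\rho}$.

**Allowing errors in the tuned gains.** In the subnetwork, all gains and powers are at most $m^C$, and $I_k\ge1$. So the derivatives of $R$ up to order three, in both gains and powers, are at most $m^C$. The victims' powers, the multipliers on $J\cup B$, and the absolute eigenvalues of the reduced Hessian are all at least $m^{-C}$.

By the quantitative implicit function theorem, there is a constant $C_3=C_3(A)$ with the following property. If each tuned gain is within $2m^{-C_3}$ of its target, the victims' powers can be adjusted to restore exact stationarity. The adjustment preserves the signs of the multipliers and eigenvalues. It changes the rate and the prices by factors $1+o(1)$.

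Each target has a deterministic upper bound $U$. We take $U=m$ for direct gains, $m/n$ from $B$ to $J$, $1/(\nu\sqrt\delta)$ from $V$ to $B$, and $1$ otherwise. Our last condition is the following.

(iv) Each tuned gain lies in the interval that starts at its target and has probability exactly $e^{-U}m^{-C_3}$.

This interval has length at most $2m^{-C_3}$, as required.

**Finding a copy.** Let $\mathcal Z$ count the ordered tuples of $2m+n$ distinct users that satisfy (i)–(iv). The probabilities in (iv) are deterministic. So the probability that a tuple qualifies is the product of the probabilities of its individual conditions.

Suppose two tuples share $s$ users, of which $s_1$ are jammers and $s_2$ are victims of the second tuple. The conditions of the second tuple on gains inside the overlap have probabilities whose product is at least

$$\exp\Big[-s_1s_2\log(\rho m)-\frac{s_2^2}2\log\frac1\omega-C_4ms\Big],\qquad C_4=C_4(A,\delta).$$

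To check the last term, charge each tuned gain to an endpoint, choosing a non-bridge when possible. Each user is charged at most a constant times $m$. This uses $n\log m=o(m)$ and, in Case 2, $n/\nu\le o(m)+\sqrt\rho/\delta$ with $\rho\le\kappa^2$.

Moreover,

$$s_1s_2\log(\rho m)+\frac{s_2^2}2\log\frac1\omega\le(s_1+s_2)m\Lambda .$$

The left side minus the right is convex in each variable separately, so it suffices to check the four corners of $[0,m]^2$. There the inequality follows from $1\le1/\omega\le\rho m$.

Now condition on all gains within the first tuple, and reveal the remaining gains of the second, with the tuned ones last. Each condition outside the overlap keeps its original probability. The fraction of tuples that meet a given one in $s$ users is at most $(9m^2/K)^s$. Taking $C_1=C_4+1$ and using (12),

$$\frac{\mathbb E\mathcal Z^2}{(\mathbb E\mathcal Z)^2}\le1+\sum_{s\ge1}\big(9m^2e^{-m}\big)^s=1+o(1).$$

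Hence $\mathcal Z\ge\frac12\mathbb E\mathcal Z$ w.h.p.

**Keeping the other users silent.** Each victim has price at least $q/3$. Put $\gamma=\rho q/3$. An outside user $i$ therefore has $\partial_iR<0$ provided that

$$a_i<\gamma\sum_{j\in J}g_{ji}\sum_{k\in V}g_{ik}.\tag{17}$$

These gains are independent of (i)–(iv). Let $\Gamma$ be a sum of $m$ independent exponentials of mean one. Then (17) fails with probability

$$\mathbb E(1+\gamma\Gamma)^{-m}\le\mathbb E(\gamma\Gamma)^{1-m}=\frac{\gamma^{1-m}}{(m-1)!}\le\gamma m\Big(\frac e{\gamma m}\Big)^m\le\frac{\gamma m\,e^{-m}}K .$$

The last step uses $\gamma m\ge3e^{\Lambda+C_1+2}$ and (12).

Conditionally on (i)–(iv), then, (15) and all the inequalities (17) hold with probability $1-o(1)$. By Markov's inequality, w.h.p. fewer than $\frac12\mathbb E\mathcal Z$ qualifying tuples violate one of them. So some tuple satisfies all of them.

Setting the other powers to zero gives an SS1 point of (1) with strict complementarity and with the stated rate and curvature. In Case 1, the second-order sufficient condition makes it a strict local maximizer. Choosing $\delta$ small in terms of $\varepsilon$ in Case 1, and as a small absolute constant in Case 2, proves Theorem 2. ∎

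**Remark 2.** By Lemma 1, in any network every SS2 point with sum rate below two nats is on-off. Theorem 2 shows that the constant two cannot be increased.

## 5. CONCLUSION AND FUTURE WORK

For Rayleigh power allocation, the worst SS2 point has rate of order $\max\{1,\sqrt\kappa\,\rho^{-2/5}\}$, and this rate tends to two nats once $\rho\gg\kappa^{5/4}$. For $1\ll\rho\le\kappa^2$, there are stationary points far below this level, and all of them are strict saddles. This gives a quantitative reason to escape saddles in (1), although the resulting guarantee remains well below the achievable rate $\log K$.

Our results are asymptotic and concern the worst point of each type. We have not determined which points PP-GD reaches from a random start, or what happens when $\rho$ grows faster than every power of $\log K$.
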